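# Staging Disease from Unknown Sigmoid Biomarker Curves: A Polynomial-Time Method and Near-Minimax Rates under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A disease progression score places the visits of a cohort on one axis, along which each biomarker follows its own sigmoid curve. Neither the scores nor the curves are observed. We determine, up to logarithmic factors, how accurately the visits can be ordered, for complete data with independent Gaussian noise of known variances.

Consider $N$ visits and $K$ biomarkers with known directions of change. Their curves belong to a nonparametric class of sigmoids and have arbitrary steepness and location. We give a polynomial-time algorithm whose total squared staging error is of order $N+\sqrt{NK}$, up to logarithms of $N$, $K$ and the amplitude-to-noise ratio. With a bounded number of visits per subject, no method does better, even for straight lines. For $K=N$ the rate is $N$, whereas monotonicity alone allows only $N^{7/6}$.

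With unknown directions we obtain the rate $N+K$, up to reversal of the axis. For logistic curves we also estimate all noise-free biomarker values at the optimal rate $N+K$, with only logarithmic dependence on steepness.

**Keywords:** disease progression score; biomarkers; staging; seriation; minimax rate

## 1. Introduction

Treating a neurodegenerative disease early requires knowing how far it has advanced in each patient. In the cascade hypothesis of Jack et al. (2010), each biomarker is informative during only part of the disease, so many must be combined. Jedynak et al. (2012) turned this hypothesis into the disease progression score (DPS), which they fitted jointly with one logistic curve per biomarker by alternating least squares. Progression scores have since been applied to images, where every voxel is a biomarker (Bilgel et al., 2016).

The criterion is not convex, and each added biomarker brings another unknown curve. A steep curve is useful for only a few visits, which cannot be located until they have been staged. It is therefore unclear whether an efficient method can match the precision that would be available if the cascade were known.

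We show that it can, in the minimax sense and up to logarithmic factors, when there are at least as many visits as biomarkers. For biomarkers of known direction, we also find the price of having more biomarkers than visits. We assume complete data, independent Gaussian noise of known variances and, for optimality, a bounded number of visits per subject.

Section 2 defines the curves, Section 3 gives the model and algorithm, and Section 4 states the results. Section 5 compares them with earlier work. The proofs are in the appendices.

## 2. Sigmoid biomarker curves

We use one property of a sigmoid: its slope changes little over a range of values that is far from both plateaus.

**Definition.** Let $f:\mathbb R\to\mathbb R$ be bounded and nondecreasing, with limits $f^-$ and $f^+$. An interval $[y,y']$ with $y<y'$ is *central* if
$$\min(y-f^-,\;f^+-y')\ge y'-y .$$
For $\gamma\ge1$, we call $f$ a *$\gamma$-sigmoid* if, for each central interval, the quotients
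$$\frac{f(s')-f(s)}{s'-s},\qquad s<s',\quad f(s),f(s')\in[y,y'],$$
are within a factor $\gamma$ of one another.

The definition is invariant under increasing affine changes of either axis, so it restricts neither steepness nor location.

Suppose that $F=(f-f^-)/(f^+-f^-)$ is bi-log-concave, meaning that $\log F$ and $\log(1-F)$ are concave (Dümbgen et al., 2017). Then $F'/F$ is nonincreasing and $F'/(1-F)$ is nondecreasing. On a central interval, $F$ and $1-F$ each vary by a factor of at most 2, so $f$ is a 2-sigmoid.

This covers every curve with a log-concave derivative, including logistic, probit, Gompertz and Richards curves and linear ramps between two plateaus. The single steps of event-based models (Fonteijn et al., 2011) satisfy the definition vacuously.

## 3. Method

### 3.1. Statistical model

Visit $i$ has an unknown score $s_i\in\mathbb R$. We observe
$$Y_{ik}=M_{ik}+E_{ik},\qquad M_{ik}=f_k(s_i),\qquad i\le N,\ k\le K,\tag{1}$$
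under three standing assumptions:

1. Every biomarker is measured at every visit.
2. The errors are independent centered Gaussians with a known variance for each biomarker. We choose units in which these variances are 1.
3. Each column of $M$ has range at most $B$, for a known $B\ge1$.

In the DPS model, subject $m$ at age $t$ has score $\alpha_mt+\beta_m$, and
$$f_k(s)=a_k\bigl(1+e^{-b_k(s-c_k)}\bigr)^{-1}+d_k,\qquad b_k>0.\tag{2}$$
Our upper bounds allow arbitrary scores, so subjects need not progress at constant rates.

For the analysis only, number the visits so that $s_1\le\dots\le s_N$, and write $M_i$ for row $i$ of $M$. A *staging* is a permutation $\pi$ that puts visit $i$ at position $\pi(i)$. Its loss is
$$\mathcal L(\pi)=\sum_{i=1}^N\|M_i-M_{\pi(i)}\|^2 .$$
This standard ranking loss compares the biomarker profile of each visit with the profile that belongs at its assigned position. Let $\mathcal L^\pm(\pi)$ be the smaller of the losses of $\pi$ and its reversal.

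Set $L=\lceil\log(8NKB)\rceil$. The letters $C$ and $c$ denote positive absolute constants. Polynomial time means polynomially many arithmetic operations, Gaussian draws and spectral decompositions in $N$, $K$ and $L$.

### 3.2. Independent copies

Append $R-1$ simulated standard Gaussian matrices to $Y$. Mix these $R$ matrices by an orthogonal matrix whose first column has all entries $R^{-1/2}$. This standard device gives $R$ independent observations of $M/\sqrt R$ with unit noise. A *fresh copy* is one not used before.

We take $R=O(L)$, except in Appendix B. In the algorithm and proofs, $M$ denotes the rescaled matrix, and squared errors are multiplied by $R$ at the end.

### 3.3. Staging algorithm

A *composite* is a unit vector in $\mathbb R^K$ with nonnegative entries. The algorithm alternates between comparing visits along composites and using the comparisons to find better composites. Set $T=3L$, $\tau=C_0\sqrt L$ and $r=C_1L^2$, where $C_0$ and $C_1$ are sufficiently large absolute integers.

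**Algorithm 1.** Start with an empty set $\mathcal W$ of composites. Perform Steps 1–4 for $T$ rounds. Then perform Step 1 once more and return its relation $\prec$ and its ordering $\hat\pi$.

1. **Compare.** On a fresh copy, declare $i\prec j$ if $\langle w,Y_j-Y_i\rangle>\tau$ for some $w\in\mathcal W$. Choose any ordering compatible with $\prec$. If none exists, stop with an arbitrary output.

2. **Find neighbors.** Consider every triple $(p,q,g)$, where $p,q$ are visits and $g\in\{1,2,4,\dots,2^{\lceil\log_2N\rceil}\}$.
   - Let $U_1$ be the last $g$ visits, in the chosen ordering, among those $\prec p$. Let $U_2$ be the last $g$ among those $\prec$ every member of $U_1$.
   - Define $V_1,V_2$ above $q$ symmetrically.
   - Call the triple *terminal* if one of these four groups cannot be formed.

3. **Form panels of biomarkers.** A terminal triple has the single panel $\{1,\dots,K\}$. For the other triples, compute on a fresh copy the mean $\hat m_k(U)$ of biomarker $k$ over each group $U$. Let $\mathrm{lo}_k$ and $\mathrm{hi}_k$ be the smallest and largest such means over all groups of size $g$ in this round. Put
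$$\eta=\tau/\sqrt g,\qquad \hat\Delta_k=\hat m_k(V_1)-\hat m_k(U_1),\qquad \hat\Delta'_k=\hat m_k(V_2)-\hat m_k(U_2).$$
Keep the biomarkers with $\hat\Delta_k>8\eta$. Call such a biomarker *central* if
$$\min\bigl(\hat m_k(U_2)-\mathrm{lo}_k,\ \mathrm{hi}_k-\hat m_k(V_2)\bigr)\ge2\hat\Delta'_k .\tag{3}$$
Divide the central biomarkers into *central panels* according to $\lfloor\log_2\hat\Delta_k\rfloor$. Divide the other kept biomarkers in the same way. These latter panels and the terminal panels are *edge panels*.

4. **Add composites.** For each triple and each of its panels $S$, add $\mathbf 1_S/\sqrt{|S|}$ to $\mathcal W$. Let $G=\{i:i\not\prec p,\ q\not\prec i\}$. If $|G|\ge2$, continue as follows.
   - On a fresh copy, let $\Pi$ project onto the $\min(r,|G|-1)$ leading eigenvectors of the form $v\mapsto\|Y_{G,S}^\top v\|^2$ on $\mathbf 1^\perp$.
   - On another fresh copy $Y'$, soft-threshold the entries in row $i$ of $\Pi Y'_{G,S}$ at $\tau\sqrt{\Pi_{ii}}$. Call the result $\hat X$.
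   - For each nonzero row, add $|\hat X_i|/\|\hat X_i\|$ to $\mathcal W$, with absolute values taken entrywise and zeros outside $S$.

All triples share the same copies, so a round uses four.

The sigmoid shape enters through test (3). The biomarkers of a central panel move nearly in proportion, so their plain sum is almost the best composite, however many there are. Only edge panels need finer treatment. At each scale $g$, a biomarker can belong to edge panels near only $O(L)$ places on the axis.

## 4. Results

All statements are made under the assumptions of Section 3.1.

### 4.1. Staging

**Theorem 1.** *Suppose every $f_k$ is a $\gamma$-sigmoid, and so in particular nondecreasing. Algorithm 1 runs in polynomial time and, for all scores,*
$$\mathbb E\,\mathcal L(\hat\pi)\le C\gamma^2L^7\bigl(N+\sqrt{NK}\bigr).$$
*With probability at least $1-e^{-6L}$, every declared relation $i\prec j$ satisfies $s_i<s_j$.*

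The algorithm does not use $\gamma$. The last assertion needs only monotonicity, and it gives simultaneous confidence intervals for the ranks of all visits.

### 4.2. Unknown directions

If we do not know which biomarkers rise and which fall, the axis can be determined only up to reversal.

**Theorem 2.** *Suppose that, for each $k$, either $f_k$ or $-f_k$ is a $\gamma$-sigmoid. A polynomial-time algorithm that is not given the signs achieves*
$$\mathbb E\,\mathcal L^\pm(\hat\pi)\le C\gamma^2L^7(N+K).$$

### 4.3. Biomarker values

**Theorem 3.** *Suppose the curves have the form (2), with $a_k$ of unknown sign, $|a_k|\le B$ and $b_k(s_N-s_1)\le B$. A polynomial-time estimator satisfies*
$$\mathbb E\|\hat M-M\|_F^2\le CL^7(N+K).$$

### 4.4. Optimality

**Theorem 4.** *Let $I\ge3$ subjects have $J$ visits each, at any fixed ages, and let $B\ge5$. Take suprema over DPS models with increasing curves that satisfy the hypotheses of Theorem 3. All estimators obey*
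$$\sup\mathbb E\mathcal L\ge c\bigl(I+\sqrt{IK}\bigr),\qquad \sup\mathbb E\mathcal L^\pm\ge cI,\qquad \sup\mathbb E\|\hat M-M\|_F^2\ge c(I+K).$$
*The same bounds hold for straight lines. The middle bound holds even when the curves are known.*

For bounded $J$ and $\gamma$, Theorems 1 and 3 are therefore optimal up to logarithmic factors, and so is Theorem 2 when $K\le N$.

## 5. Discussion

Progression models such as those of Donohue et al. (2014), Bilgel et al. (2016) and Schiratti et al. (2017) are fitted by iterative methods for nonconvex criteria. We know of no guarantee comparable to Theorems 1–3 for these methods.

The closest theory concerns matrices with monotone columns and permuted rows, studied by Flammarion et al. (2019). Pilliat et al. (2024) found the minimax rates for bounded entries and attained them in polynomial time. With one observation per entry on average, their rates compare with ours as follows, omitting logarithms.

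| Curves | Staging | Estimating $M$ |
|---|---|---|
| Bounded monotone (Pilliat et al.) | $N+N^{2/3}\sqrt K$ | $N+N^{1/3}K$ |
| Sigmoid (this paper) | $N+\sqrt{NK}$ | $N+K$ (logistic curves) |

For $K=N$, the rates $N^{7/6}$ and $N^{4/3}$ both fall to $N$. Adaptation to step functions, as in the oracle inequality of Flammarion et al., does not give this gain, because its bound for a single linear ramp is already of order $N^{1/3}$.

Other fast rates need different structure. Graf et al. (2024) treat level sets of matrices that are monotone in both directions, which excludes crossing curves. Ma et al. (2021) analyze a global linear projection, mainly for approximately linear growth. Singular value thresholding (Chatterjee, 2015) is nearly parametric for uniformly analytic curves (Xu, 2018), but the rank it needs grows with their steepness.

The architecture of Algorithm 1 comes from Pilliat et al. (2024) and Liu and Moitra (2020). This includes iterated comparisons, selection of columns from neighboring rows, and local spectral steps. Pilliat et al. also use a sequence of decreasing thresholds, as our analysis does. The geometric partition in Lemma 2 follows Birgé (1987), and Appendix B uses a noisy power iteration (see Hardt and Price, 2014). The new ingredients are the separation of central and edge panels, the count in Lemma 1, the certification of directions, and the grouping of logistic curves in Appendix C.

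Our results have limits. Pilliat et al. allow missing entries and sub-Gaussian noise, which we do not. We estimate the order of the visits and their biomarker values, but not the numerical score scale or the inflection points. The optimal staging rate for unknown directions and $K\gg N$ is left open. Finally, the constants and logarithmic factors are large, so we claim no practical gain for a panel of a few biomarkers.

## 6. Conclusion

In the complete-data Gaussian model with known variances and directions, an unknown sigmoid cascade can be staged in polynomial time at the minimax rate for straight lines, up to logarithms, when each subject has a bounded number of visits. If visits are at least as numerous as biomarkers, knowing the curves would improve the worst-case error by at most logarithmic factors.

## Appendix A. Proof of Theorem 1

The proof uses three lemmas, deferred to the end of this appendix. For a set $W$ of rows with mean $\bar M_W$, put
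$$\mathrm{SS}(W)=\sum_{i\in W}\|M_i-\bar M_W\|^2.$$
This quantity increases with $W$. Intervals refer to the true order.

**Step 1: the noise.** We work on the event that, in every round:

- $|\langle w,E_j-E_i\rangle|\le\tau$ in all comparisons;
- every group mean has error at most $\eta$;
- $|(\Pi E')_{ik}|\le\tau\sqrt{\Pi_{ii}}$ for all thresholded entries;
- the conclusion of Lemma 3 holds for every $\Pi$.

There are at most $e^{CL}$ conditions. Each concerns a fresh copy and, given the past, fails with probability at most $3e^{-\tau^2/4}$. For large $C_0$ the event has probability at least $1-e^{-6L}$. Its complement contributes at most 1 to the risk, since the loss is at most $NKB^2\le e^{2L}$.

On this event, $i\prec j$ implies $\langle w,M_j-M_i\rangle>0$ for some composite, hence $s_i<s_j$. Each triple has $O(L)$ panels, because $8\eta<\hat\Delta_k\le B+2\eta$. Write $\Delta_k,\Delta'_k$ for the noise-free contrasts. Every kept biomarker satisfies
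$$\Delta'_k\ge\Delta_k>6\eta,\qquad \tfrac34\hat\Delta_k\le\Delta_k\le\tfrac54\hat\Delta_k.\tag{4}$$

**Step 2: cells.** Let $\mathcal W_t$ be the set of composites after $t$ rounds. For $i\le j$, put
$$\rho(i,j)=\max_{w\in\mathcal W_t}\langle w,M_j-M_i\rangle/(2\tau),$$
with an empty maximum equal to 0. This function is subadditive and increases with the interval $[i,j]$. Define the length of an interval $W$ by
$$\ell_t(W)=\max_{i_0<\dots<i_m\text{ in }W}\ \sum_{v=1}^m\bigl(\rho(i_{v-1},i_v)-1\bigr)_+ ,$$
and let $z_i=\ell_t([1,i])$. Concatenating chains, or inserting $i$ into a chain, gives
$$\ell_t([i,j])\le z_j-z_i\le\ell_t([i,j])+1.$$

The *cells* $Z_h=\{i:h\le z_i<h+1\}$, $h\in\mathbb Z$, are possibly empty intervals. They have the following properties, for every positive integer $u$.

(a) A union of $u$ consecutive cells has length at most $u$.

(b) An interval of length at most $u$ lies in $u+2$ consecutive cells.

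(c) If $i\in Z_h$, $j\in Z_{h'}$ and $h'\ge h+2$, then the comparisons based on $\mathcal W_t$ declare $i\prec j$.

For (c), note that $z_j-z_i>1$ forces $\ell_t([i,j])>0$, and hence $\rho(i,j)>1$.

**Step 3: a potential.** Put $u_t=3+4(T-t)$. Let $\Phi_t$ be the maximum of $\sum_W\mathrm{SS}(W)$ over families of disjoint intervals with $\ell_t(W)\le u_t$. We shall prove
$$\Phi_{t+1}\le\tfrac12\Phi_t+C\gamma^2L^6\bigl(N+\sqrt{NK}\bigr).\tag{5}$$
Since $\Phi_0\le e^{2L}\le2^T$, this gives $\Phi_T\le C\gamma^2L^6(N+\sqrt{NK})$.

For the final cells, let $P_h=Z_{h-1}\cup Z_h\cup Z_{h+1}$. Properties (c) and (a) give
$$\hat\pi(Z_h)\subseteq P_h,\qquad\sum_h\mathrm{SS}(P_h)\le3\Phi_T.\tag{6}$$
The rows of $Z_h$ thus contribute at most $4\,\mathrm{SS}(P_h)$ to the loss, and $\mathcal L(\hat\pi)\le12\Phi_T$. Multiplication by $R$ gives the theorem. It remains to prove (5).

**Step 4: one window.** Use the cells of $\mathcal W_t$ and the round that starts from $\mathcal W_t$. Let $Q_h$ be the union of $u_{t+1}+2$ consecutive cells starting with $Z_h$. We consider only nonempty windows $Q_h$. Add one cell on each side to obtain $Q_h^+$, and put $n_h=|Q_h^+|$. Each $Q_h^+$ consists of $u_t$ cells, so
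$$\sum_hn_h\le u_0N,\qquad\sum_h\mathrm{SS}(Q_h^+)\le u_0\Phi_t.\tag{7}$$

Take a family attaining $\Phi_{t+1}$. Since $\ell_t\le\ell_{t+1}$, property (b) lets us assign each of its intervals $W$ to one window containing it. The increment $\delta=M_{\max W}-M_{\min W}$ is nonnegative and satisfies
$$\langle w,\delta\rangle\le\theta:=2\tau(u_0+1)\le CL^{3/2}\qquad\text{for all }w\in\mathcal W_{t+1}.\tag{8}$$
In particular, $\|\delta_S\|_1\le\theta\sqrt{|S|}$ for every panel $S$.

Fix a window, and take $p=\min Q_h$ and $q=\max Q_h$. Then $Q_h\subseteq G\subseteq Q_h^+$. Let $g_0$ be the least power of 2 that is at least $n_h$. Assign each biomarker to its panel at the smallest scale $g\ge g_0$ at which it belongs to one. Such a scale exists because the largest scale is terminal.

We bound the contribution to $\sum_W\mathrm{SS}(W)$, over the intervals assigned to this window, of the biomarkers assigned to a panel $S$.

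*Case 1: $S$ is central.* Let $k\in S$, and let $y,y'$ be its true means over $U_2,V_2$. By (3) and (4),
$$y-f_k^-\ge2\hat\Delta'_k-2\eta\ge2\Delta'_k-6\eta\ge y'-y.$$
The same holds at the upper plateau, so $[y,y']$ is central. It contains the values of biomarker $k$ on $U_1\cup Q_h\cup V_1$.

Let $\bar s(U)$ denote the mean score of a group. The ratio $\Delta_k/(\bar s(V_1)-\bar s(U_1))$ is a weighted average of difference quotients in this central interval. Hence $\delta_k$ is within a factor $\gamma$ of
$$\Delta_k\,\frac{s_{\max W}-s_{\min W}}{\bar s(V_1)-\bar s(U_1)}.$$
The fraction does not depend on $k$, and by (4) the $\Delta_k$ in a panel are within a factor 4 of one another. Therefore
$$\|\delta_S\|^2\le4\gamma^2\|\delta_S\|_1^2/|S|\le4\gamma^2\theta^2.$$
The contribution is at most $C\gamma^2L^3n_h$.

*Case 2: $S$ is an edge panel and $g>g_0$.* An assigned biomarker was not kept at scale $g/2$, so $\delta_k\le10\tau\sqrt{2/g}$. By the bound on $\|\delta_S\|_1$, the contribution is at most $CL^2n_h\sqrt{|S|/g}$.

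*Case 3: $S$ is an edge panel and $g=g_0$.* Let $X$ be $M_{G,S}$ with its columns centered. Let $D$ have row $(M_i-\bar M_W)_S$ when $i$ lies in an assigned interval $W$, and zero rows elsewhere in $G$. The contribution is at most $\|D\|_F^2$. As $D$ is an orthogonal projection of $X$,
$$\|D\|_F^2=\langle D,\hat X\rangle+\langle D,\Pi X-\hat X\rangle+\langle D,X-\Pi X\rangle.$$

For $i\in W$ we have $|D_i|\le\delta_S$ entrywise. Thus (8) gives $|\langle D_i,\hat X_i\rangle|\le\theta\|\hat X_i\|$ and $\|D_i\|_1\le\theta\sqrt{|S|}$. Soft thresholding gives $|\hat X|\le|\Pi X|$ entrywise, and $|(\Pi X-\hat X)_{ik}|\le2\tau\sqrt{\Pi_{ii}}$. Since $\operatorname{tr}\Pi\le r$,
$$\|D\|_F^2\le\theta\sqrt{n_h}\,\|X\|_F+2\tau\theta\sqrt{rn_h|S|}+\tfrac12\|D\|_F^2+\tfrac12\|X-\Pi X\|_F^2.$$

Now apply Lemma 3 and the inequality
$$2\theta\sqrt{n_h}\|X\|_F\le(L/r)\|X\|_F^2+(r/L)\theta^2n_h.$$
Since $u_0\le13L$, a large enough $C_1$ gives
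$$\|D\|_F^2\le\frac{\|X\|_F^2}{2u_0}+CL^4n_h+CL^3n_h\sqrt{|S|/g_0}.$$

**Step 5: summation.** Let $\nu_h(g)$ count the biomarkers in the edge panels of window $h$ at scale $g$. There are $O(L)$ scales, each with $O(L)$ disjoint panels. By Cauchy–Schwarz, the window contributes at most
$$\frac{\mathrm{SS}(Q_h^+)}{2u_0}+C\gamma^2L^5n_h+CL^{7/2}\sum_{g\ge n_h}n_h\sqrt{\nu_h(g)/g}.$$
For each $g$, Cauchy–Schwarz, (7) and Lemma 1 give
$$\sum_{h:\,n_h\le g}n_h\sqrt{\nu_h(g)/g}\le CL^{3/2}\sqrt{NK}.$$
Summing over scales and windows, and using (7) again, proves (5). ∎

**Lemma 1.** *For each scale $g$, $\ \sum_{h:\,n_h\le g}n_h\nu_h(g)\le CL^2gK$.*

*Proof.* Define the *hull* of a window as $[\min U_2,\max V_2]$. Replace its left end by 1 if $U_2$ cannot be formed, and its right end by $N$ if $V_2$ cannot be formed. It suffices to prove two claims.

(i) For each biomarker there are $O(L)$ marked rows, independent of $h$, such that it belongs to an edge panel only if the hull contains a mark.

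(ii) For each row $x$, the sum of $n_h$ over windows with $n_h\le g$ whose hull contains $x$ is at most $22gu_0$.

For (i), marking rows 1 and $N$ handles terminal triples. Suppose a kept biomarker $k$ fails (3) at the lower end. Let $y,y'$ be its true means over $U_2,V_2$, and put $y_0=\mathrm{lo}_k-2\eta$. Then
$$\eta\le y-y_0<2\Delta'_k+7\eta<4(y'-y),\qquad y'-y_0\le B+3\eta.$$
Thus $y'-y_0>\frac54(y-y_0)$, so $(y,y']$ contains a level $y_0+\eta(5/4)^j$ with $1\le j\le CL$. Mark the first row at which column $k$ reaches each of these levels. The hull contains the relevant mark. Failure at the upper end is symmetric.

For (ii), give each cell $Z$ the weight $\min(|Z|,g)$. Consider forming a group below a set whose lowest cell is $Z_v$.

Suppose the group exists and has lowest cell $Z_{v'}$. By (c), all rows of $Z_{v'+2},\dots,Z_{v-2}$ are eligible for it and come after one of its members. They therefore belong to it. So the cells $Z_{v'},\dots,Z_v$ have total weight at most $5g$. If the group does not exist, the cells up to $Z_{v-2}$ hold fewer than $g$ rows, and those up to $Z_v$ have total weight at most $3g$.

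Apply this twice on each side of the window. If $n_h\le g$ and the hull contains $x$, every cell of $Q_h^+$ is joined to the cell of $x$ by a run of cells of total weight at most $11g$. All cells with this property together weigh at most $22g$. The cells of $Q_h^+$ have weight equal to their size, and each cell occurs in at most $u_0$ of the sets $Q_h^+$. This proves (ii). ∎

**Lemma 2.** *For $n\le N$ and $0<\epsilon\le1$, there is a partition of $\{1,\dots,n\}$ into at most $CL/\epsilon$ intervals whose averaging projection $\mathcal P$ satisfies*
$$\|x-\mathcal Px\|^2\le\epsilon\|x-\bar x\mathbf 1\|^2$$
*for every monotone $x\in\mathbb R^n$. Consequently, a matrix $X$ with $n$ rows, centered monotone columns and singular values $\sigma_1\ge\sigma_2\ge\dots$ satisfies*
$$\sum_{j>m}\sigma_j^2\le\frac{CL}m\|X\|_F^2\quad(m\ge1),\qquad\|X\|_F^2\le CL\sigma_1^2.$$

*Proof.* Subtract the median $x_{\lceil n/2\rceil}$, after which $\|x\|^2\le2\|x-\bar x\mathbf 1\|^2$. On the first half, $x_i$ has constant sign and $|x_i|$ is nonincreasing. Starting from $m=0$, cut this half into intervals $(m,m']$ of size $\max(1,\lfloor\epsilon m/2\rfloor)$, truncating the last. There are $O(L/\epsilon)$ of them.

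A nonsingleton interval contributes at most
$$\frac{\epsilon m}2(x_{m+1}-x_{m'})^2\le\frac\epsilon2\sum_{m<i<m'}i\,(x_i^2-x_{i+1}^2).$$
Summation by parts bounds the total by $\frac\epsilon2\sum x_i^2$ over this half. Treat the other half symmetrically.

The matrix bounds follow because $\mathcal PX$ has rank at most $CL/\epsilon$. For the second, take $\epsilon=1/2$. ∎

**Lemma 3.** *Fix $G$ and $S$, put $n=|G|$, and let $X$ be $M_{G,S}$ with centered columns. With probability at least $1-3e^{-\tau^2/2}$,*
$$\|X-\Pi X\|_F^2\le\frac{CL}r\|X\|_F^2+Cr\beta,\qquad\beta=(\sqrt n+\tau)^2+\sqrt{|S|}\,(\sqrt n+\tau),$$
*where $C$ does not depend on $C_0$ or $C_1$.*

*Proof.* If $n\le r+1$, the left side is zero. Otherwise we use the following bound (Davidson and Szarek, 2001, Theorem II.13). For an $n\times m$ standard Gaussian matrix $E$, each of the inequalities
$$\sqrt m-\sqrt n-\tau\le\|E^\top v\|\le\sqrt m+\sqrt n+\tau$$
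holds for all unit $v$ with probability at least $1-e^{-\tau^2/2}$.

Apply both inequalities to the noise, and the upper one to its restriction to the row space of $X$, which has dimension at most $n$. For all unit $v\perp\mathbf 1$, expanding the square gives
$$\tfrac12\|X^\top v\|^2-C\beta\le\|Y_{G,S}^\top v\|^2-|S|\le2\|X^\top v\|^2+C\beta.$$
The min–max principle then yields $\|X-\Pi X\|_{\rm op}^2\le4\sigma_{r+1}^2+C\beta$. Moreover,
$$\|X-\Pi X\|_F^2\le r\|X-\Pi X\|_{\rm op}^2+\sum_{j>r}\sigma_j^2,\qquad r\sigma_{r+1}^2\le2\sum_{j>r/2}\sigma_j^2.$$
Lemma 2 completes the proof. ∎

## Appendix B. Proof of Theorem 2

Split the data into two copies and apply Lemma 4 below to the first. On the second, multiply the retained columns by their estimated signs and run Algorithm 1 on them. After replacing $s$ by $-s$ if necessary, these curves are all $\gamma$-sigmoids, so Theorem 1 applies. Under any permutation, the discarded columns add at most four times their centered sum of squares to the loss. The failure event is negligible, as before. ∎

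**Lemma 4.** *Suppose column $k$ is monotone with unknown direction $\epsilon_k\in\{\pm1\}$. With probability at least $1-e^{-6L}$, a polynomial-time procedure discards columns whose total centered sum of squares is at most $CL^7(N+K)$, and finds the directions of all the others up to one common sign.*

*Proof.* Use $O(L^3)$ copies. Put $t=2L$, $n=2(N+K)$ and $\Lambda_0=100t\tau\sqrt n$. Let $S$ be the set of columns not yet treated, initially all of them, and let $X$ be their centered mean matrix. Write
$$A=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},\qquad\Lambda_1=\max_{k\in S}\|A^te_k\|^{1/t},\qquad\Lambda=\max(\Lambda_0,\Lambda_1),$$
where $e_k$ is the coordinate vector of column $k$.

By Jensen's inequality, $\|A^me_k\|^{1/m}$ is nondecreasing in $m$. Hence $\|A^me_k\|\le\Lambda^m$ and $\|A^m\|_F\le\sqrt n\Lambda^m$ for $0\le m\le t$. Also $\|X\|_{\rm op}^{2t}\le K\Lambda_1^{2t}$, so $\|X\|_{\rm op}\le2\Lambda_1$.

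*One pass.* For each $k\in S$, start from $x_0=e_k$. Multiply $t$ times by $A$, each time replacing $X$ by a fresh column-centered copy. Then
$$x_{j+1}=Ax_j+\|x_j\|\xi_j,$$
where, given the past, $\xi_j$ is centered Gaussian with covariance at most the identity.

By a union bound, we may assume $|\langle A^m\xi_j,e\rangle|\le\tau\|A^me\|$ for all $m\le t$ and all coordinate vectors $e$, in every run and pass. Use the identity
$$x_j-A^je_k=\sum_{m<j}\|x_m\|A^{j-1-m}\xi_m.$$
Induction gives $\|x_j\|\le2\Lambda^j$ for $j\le t$, and then
$$\|x_t-A^te_k\|\le\frac{\Lambda^t}{50},\qquad\|x_t-A^te_k\|_\infty\le\frac{\Lambda^t}{50\sqrt n}.\tag{9}$$
Here both vectors are supported on column coordinates, because $t$ is even.

Choose the $k$ that maximizes $\|x_t\|$. Write $x=x_t$ and $y=A^te_k=(X^\top X)^{t/2}e_k$.

If $\|x\|\le2\Lambda_0^t$, discard $S$ and stop. In this case (9) gives $\Lambda_1\le2\Lambda_0$, so Lemma 2 gives $\|X\|_F^2\le CL^4(N+K)$. In the original units this is the required bound.

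Otherwise $\Lambda=\Lambda_1$, $\ 0.98\le\|x\|/\Lambda^t\le1.02$, and $\|y\|\ge0.96\Lambda^t$. Obtain $w$ from $x$ by setting to zero all entries of modulus at most $\|x\|/(40\sqrt n)$. By (9), each remaining entry $w_l$ has the sign of $y_l$. Chebyshev's sum inequality gives $\epsilon_l\epsilon_{l'}(X^\top X)_{ll'}\ge0$ for all $l,l'$, and powers preserve this sign pattern. Thus $\operatorname{sign}w_l=\epsilon_k\epsilon_l$ on the support of $w$.

Furthermore, $\|w-y\|\le0.05\Lambda^t$ and $\|Xy\|\ge\|y\|^{1+1/t}\ge0.9\Lambda^{t+1}$. After normalizing $w$ to unit length, we obtain
$$\|Xw\|\ge\tfrac34\Lambda.\tag{10}$$
By Lemma 2, the support of $w$ carries at least a fraction $c/L$ of $\|X\|_F^2$. Remove it from $S$ and repeat, unless $S$ is empty. Initially $\|X\|_F^2\le e^{2L}$, so there are $O(L^2)$ passes, each using $t$ copies.

*A common orientation.* For each $w$ found, $\langle w,M_i\rangle$ is monotone in $i$. By (10), $|\langle w,M_N-M_1\rangle|>2\tau$.

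On one more copy, we may assume that all comparison errors along these vectors are at most $\tau$. Find a pair $(i,j)$ with $|\langle w,Y_j-Y_i\rangle|>\tau$ for every $w$. One exists, since $(1,N)$ qualifies. Change the sign of each $w$ as needed to make this quantity positive. Then $\langle w,M_j-M_i\rangle>0$ for every $w$, so all these monotone sequences have the same direction. The signs of the entries of the vectors $w$ are the required output. ∎

## Appendix C. Proof of Theorem 3

Proceed as in Appendix B. Estimate each discarded column by its sample mean, at total cost $CL^7(N+K)$. The logistic family is closed under reflection of either axis, so we may take all retained curves to be increasing. Algorithm 1 supplies $\hat\pi$ satisfying (6), with $\Phi_T\le CL^6(N+K)$. Reserve two further copies, and arrange their rows according to $\hat\pi$.

**Plateaus.** On the first copy, call an interval of positions *flat* for biomarker $k$ if some constant $\mu$ satisfies
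$$\Bigl|\sum_{m\in U}(Y_{mk}-\mu)\Bigr|\le2\tau\sqrt{|U|}$$
on all its subintervals $U$. We may assume that all noise sums over intervals $U$ have modulus at most $\tau\sqrt{|U|}$.

On a flat interval, let $x$ be the correctly sorted column and $x'$ the column arranged by $\hat\pi$. Lemma 2 with $\epsilon=1/2$ gives $\|x-\mu\mathbf 1\|^2\le2\|\mathcal P(x-\mu\mathbf 1)\|^2$. Flatness gives $\|\mathcal P(x'-\mu\mathbf 1)\|^2\le CL\tau^2$. Hence
$$\|x'-\mu\mathbf 1\|^2\le C\bigl(L^2+\|x'-x\|^2\bigr).$$

For each biomarker, let $[1,l)$ be its longest flat prefix and $(l',N]$ its longest flat suffix. Estimating by the corresponding constants there costs at most $C(KL^2+\Phi_T)$ in total. If $l>l'$, this covers the whole column.

**Grouping the other columns.** If $l\le l'$, assign the biomarker to the smallest dyadic interval $\Gamma$ containing $[l,l']$. Let $m_\Gamma$ be the last position of its left half, or its only position if it is a singleton. Then $l\le m_\Gamma\le l'$. Let $S_\Gamma$ be the set of biomarkers assigned to $\Gamma$. We show that these columns are close to one space of dimension $O(L^3)$.

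Let $Z_h$ contain the index $m_\Gamma$, and write $P_h=[i_-,i_+]$. For $k\in S_\Gamma$, the prefix $[1,l]$ is not flat, so the means on it vary by more than $\tau/\sqrt N$. By (6), all visits in this prefix have true index at most $i_+$. Thus $M_{i_+,k}-M_{1k}>\tau/\sqrt N$. Since the amplitude is at most $B$, this and the symmetric argument give
$$b_k(s_{i_+}-c_k)\ge-L,\qquad b_k(s_{i_-}-c_k)\le L.\tag{11}$$

Rescale the scores so that $s_N-s_1=1$, and hence $b_k\le B$. Partition the range $[0,1]$ of $s-s_{i_+}$ at the points $B^{-1}(1+1/(3L))^j$, $j\ge0$. There are $O(L^2)$ pieces. Each piece $[v,v']$ is of one of two kinds.

- If $b_kv\ge3L$, then by (11) the curve is within $Be^{-2L}$ of its upper plateau.
- Otherwise $b_k(v'-v)\le1$. The function $(1+e^{-z})^{-1}$ is analytic and bounded by 1 for $|\operatorname{Im}z|\le\pi/2$. By Cauchy's estimate, the Taylor polynomial of $f_k$ of degree $2L$ at the midpoint has error at most $B\sum_{j>2L}\pi^{-j}\le Be^{-2L}$.

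Do the same to the left of $s_{i_-}$, and approximate each column by its mean on $P_h$. These piecewise polynomials lie in a space of dimension $O(L^3)$ that is common to all of $S_\Gamma$.

The squared error of a column is at most 1 plus its centered sum of squares on $P_h$. Each column is assigned once, so by (6) these errors total at most $K+3\Phi_T$.

**Estimation.** We use Theorem 1 of Koltchinskii et al. (2011) in the following form. If $\|E\|_{\rm op}\le\lambda$, soft thresholding the singular values of $X+E$ at $\lambda$ estimates $X$ with squared Frobenius error at most
$$\inf_{X'}\bigl\{\|X'-X\|_F^2+C\lambda^2\operatorname{rank}X'\bigr\}.$$

On the second copy, apply this to each nonempty block $(\Gamma\cap[1,N])\times S_\Gamma$, with $\lambda=\sqrt{|\Gamma|}+\sqrt{|S_\Gamma|}+\tau$. The Gaussian bound quoted in Lemma 3 justifies these thresholds. Outside the blocks, keep the plateau estimates.

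The values $\lambda^2$ sum to at most $CL(N+K)$. The total error is therefore at most $C\Phi_T+CL^4(N+K)$, which is $CL^7(N+K)$ in the original units.

Finally, clip each $\hat M_{ik}$ to within $\tau$ of the original observation. This cannot increase the error when all original noise entries have modulus at most $\tau$. All exceptional events together have probability at most $Ce^{-6L}$. By Cauchy–Schwarz, they contribute at most $CNK\tau^2e^{-3L}\le C$ to the risk. ∎

## Appendix D. Proof of Theorem 4

Give subject $m$ a constant score $\zeta_m$, drawn independently and uniformly from $\{\pm1\}$. Let its mean profile be $\zeta_mx/\sqrt J$, where $x\in[0,1]^K$.

This model is realized by straight lines. It is also realized by (2), with $b_k=1$, $c_k=0$, $d_k=-a_k/2$ and $0\le a_k\le5$. Strictly positive amplitudes and progression rates are obtained by an arbitrarily small perturbation, under which the risks are continuous.

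The rescaled subject means are sufficient and have law $\mathcal N(\zeta_mx,\mathrm{Id})$. If $n_*$ visits occupy positions of the wrong stage, the loss is $4\|x\|^2n_*/J$.

**The term $I$.** Fix $x=(1,0,\dots,0)$ and reveal it. Given the data, the $\zeta_m$ are independent. Each has both posterior probabilities at least $(1+e^2)^{-1}$ whenever the first coordinate of its rescaled mean lies in $[-1,1]$. This event has probability bounded below, so the Bayes risk for $M$ is at least $cI$.

Next take any three visits from distinct subjects. With probability at least $c$, the one placed in the middle has a different stage from the other two. Such a triple contains a misplaced visit both for the staging and for its reversal. There are at least $cN^3$ triples from distinct subjects, and each visit lies in at most $N^2$ of them. Hence $\mathbb E\mathcal L\ge\mathbb E\mathcal L^\pm\ge cN/J=cI$.

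**The term $\sqrt{IK}$.** We may assume $K\ge I$ and $\sqrt{IK}\ge4000$, since otherwise the previous bound suffices. Let the $x_k$ be independent, equal to $I^{-1/2}$ with probability $\omega=\sqrt{I/K}/100$ and to 0 otherwise.

Fix two visits from different subjects. Condition on their stages being opposite, and on the stages of all other subjects. Ordering the two visits is then a test between two hypotheses. Under them, the columns of rescaled subject means are independent with laws
$$P_\pm=(1-\omega)\mathcal N(0,\mathrm{Id})+\omega\,\mathcal N(\mu_\pm,\mathrm{Id}),\qquad\|\mu_\pm\|=1,\quad\langle\mu_+,\mu_-\rangle=1-4/I.$$
Bounding $P_-$ below by its first component gives
$$\chi^2(P_+,P_-)\le\frac{2\omega^2}{1-\omega}\bigl(e-e^{1-4/I}\bigr)\le\frac{44\omega^2}I.$$

By Pinsker's inequality, the two product laws are within total variation $0.05$. The visits are therefore inverted with conditional probability at least $0.47$. By Chebyshev's inequality, $\|x\|^2\ge K\omega/(2I)$ with probability at least $0.9$. Both events occur with probability at least $0.37$.

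Every inverted pair contains a misplaced visit, so there are at most $n_*N$ such pairs. Summing over the at least $N^2/4$ pairs from different subjects gives
$$\mathbb E\mathcal L\ge c\,\frac{K\omega}I\cdot\frac NJ\ge c\sqrt{IK}.$$

**The term $K$.** Fix all parameters except the offsets $d_k$. This leaves $K$ independent Gaussian location problems, with total minimax risk $K$ for $M$. ∎
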